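# Robust Fairness beyond Linear Models: Class-wise Errors of Optimal Classifiers under Any Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2021) proved that, for two spherical Gaussian classes with unequal variances, the best $\ell_\infty$-robust *linear* classifier raises the standard error of the wider class and lowers that of the narrower class. Linear classifiers are not optimal in this model. We study the optimum over all classifiers, under an arbitrary norm.

For two Gaussians, one class has at least the robust error of the other under every nontrivial norm-bounded attack exactly when its covariance is at least as large in the Loewner order. Its standard error then grows at least as a power of the optimal robust error, once the latter exceeds 15 times its Bayes error. For proportional covariances, both conclusions of Xu et al. hold under every norm at small radii. Finally, we solve their $\ell_\infty$ model exactly in every dimension. The solution shows that their conclusion about the narrower class can fail, and that the order of the two standard errors can even reverse.

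## 1 Introduction

Adversarial training seeks a classifier with the smallest robust error,
$$\min_f\ \Pr\big(\exists\,\|\delta\|\le\epsilon:\ f(x+\delta)\ne y\big).\tag{1}$$
Xu et al. (2021) observed that it treats classes unequally even on balanced data. They explained this through a Gaussian example in which the "hard" class has the larger variance. Their analysis and its Gaussian refinements (Ma et al., 2022; Tran et al., 2022; Lee et al., 2024) minimize (1) over linear classifiers.

With unequal variances, however, even the Bayes classifier is quadratic. The linear theory therefore leaves a question open: *does the disparity come from the robust objective, or from the restricted model class?* We address it by minimizing (1) over all Borel classifiers. Our contributions are as follows.

- We characterize when a Gaussian class has the larger robust error under every norm. The sufficient condition also covers multimodal hard classes (Theorem 1).
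- We prove a dimension-free, norm-free power law for the standard error of the hard class (Theorem 2). We also extend both conclusions of Xu et al. to every norm at small radii (Theorem 3).
- We find the exact optimum in their model (Theorem 4), and show that it can hurt the easy class more than the hard class (Corollary 1).

## 2 Preliminary Studies

We first recall the linear result. After scaling the smaller variance to one, the model of Xu et al. has a uniform label and
$$x\mid y=-1\sim\mathcal N(-\eta\mathbf 1,I_d),\qquad x\mid y=+1\sim\mathcal N(\eta\mathbf 1,K^2I_d),\qquad K>1.\tag{2}$$
For $\ell_\infty$ attacks with $0<\epsilon<\eta$, their Theorems 1–2 and Corollary 1 compute the errors of the best linear classifiers and conclude:

- **(a)** class $+1$ has the larger error before adversarial training;
- **(b)** adversarial training increases the standard error of class $+1$;
- **(c)** adversarial training decreases the standard error of class $-1$.

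Their proof uses the fact that attacking the optimal linear classifier just replaces $\eta$ by $\eta-\epsilon$. Against a curved boundary, the attack depends on the sample and the attacked classes are no longer Gaussian. A different argument is needed.

## 3 Theoretical Analysis

**Notation.** The label is uniform on $\{-1,+1\}$. The class distributions $P_\pm$ on $\mathbb R^d$ have densities $p_\pm$, and all measures are completed. We fix an arbitrary norm and put $B=\{\delta:\|\delta\|\le\epsilon\}$.

The standard and robust errors of $f$ on class $y$ are $\mathcal R_{\rm nat}(f,y)$ and $\mathcal R_{\rm rob}(f,y)$. The value of (1) over all Borel classifiers is $\mathcal R^*$. We write $f_{\rm rob}$ for any minimizer and $f_{\rm nat}$ for the Bayes classifier. The standard normal density and distribution function are $\varphi$ and $\Phi$. All Gaussians are nondegenerate.

### 3.1 A Binary Classification Task

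We replace (2) by the assumption
$$P_-=\mathcal N(\mu_-,\Sigma_-),\qquad L:=\log(p_+/p_-)\ \text{ is finite and convex}.\tag{H}$$
For $P_+=\mathcal N(\mu_+,\Sigma_+)$, this says $\Sigma_+\succeq\Sigma_-$, with no condition on the means. Sums of log-convex functions are log-convex, so (H) also holds when $P_+$ is any finite mixture of such Gaussians.

**Theorem 1.** *Assume (H), and take any norm and any $\epsilon\ge0$ with $\mathcal R^*<1/2$. Then $f_{\rm rob}$ exists, and every such minimizer satisfies*
$$\mathcal R_{\rm rob}(f_{\rm rob},-1)\le\mathcal R_{\rm rob}(f_{\rm rob},+1).$$
*If $P_+$ is Gaussian and $\Sigma_+\ne\Sigma_-$, then $\mathcal R^*<1/2$ holds automatically and the inequality is strict.*

*Conversely, take any two Gaussians with $\Sigma_+\not\succeq\Sigma_-$. Then, for some norm and radius, every classifier with robust error sufficiently close to $\mathcal R^*$ satisfies the opposite strict inequality.*

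The case $\epsilon=0$ gives (a) for the Bayes classifier. The proof is in Appendix A.1.

### 3.2 The Standard Error of the Optimal Robust Model

We next turn to (b).

**Theorem 2.** *Let both classes be Gaussian, with $\Sigma_+\succeq\Sigma_-$ and $\Sigma_+\neq\Sigma_-$. Write*
$$\alpha_0=\mathcal R_{\rm nat}(f_{\rm nat},-1),\qquad \beta_0=\mathcal R_{\rm nat}(f_{\rm nat},+1),\qquad \rho=\beta_0/\alpha_0>1.$$
*For every norm and radius,*
$$\mathcal R_{\rm nat}(f_{\rm rob},+1)\ge\Phi\Big(\tfrac12\Phi^{-1}(\alpha_0)+\tfrac12\Phi^{-1}(\beta_0)\Big).\tag{3}$$
*If $\mathcal R^*\ge15\beta_0$, then*
$$\mathcal R_{\rm nat}(f_{\rm rob},+1)>\beta_0\left(\frac{\mathcal R^*}{15\beta_0}\right)^{(1-1/\rho)/17}\ge\beta_0.\tag{4}$$

Thus the disparity $\rho$ of the natural model forces a loss of accuracy on the hard class, whatever the dimension or the attack. No positive exponent is possible at $\rho=1$. Indeed, with equal spherical covariances, a Euclidean attack with $\mathcal R^*<1/2$ leaves the optimal classifier unchanged (Dobriban et al., 2020). Appendix A.5 shows that some threshold on $\mathcal R^*$ is necessary in (4).

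*Proof sketch.* The optimal negative region has the form $C+B$ with $C$ convex, so it is the Minkowski midpoint of $C$ and $C+2B$. Theorem 1 and the Neyman–Pearson lemma bound the $P_+$-measures of these two sets from below. Ehrhard's inequality then bounds the measure of their midpoint. Appendix A.2 gives the full proof.

For proportional covariances, which include (2), we also control small radii.

**Theorem 3.** *Let both classes be Gaussian, with arbitrary means and $\Sigma_+=K^2\Sigma_-$, $K>1$. For every norm there are $c,\epsilon_0>0$, depending on the model and the norm, such that for $0<\epsilon<\epsilon_0$,*
$$\mathcal R_{\rm nat}(f_{\rm rob},-1)\le\alpha_0-c\epsilon,\qquad \mathcal R_{\rm nat}(f_{\rm rob},+1)\ge\beta_0+c\epsilon.$$

The norm need not be smooth. The proof is in Appendix A.3.

### 3.3 The Optimal Model under $\ell_\infty$ Attacks

We now return to (2). Let $P^1_\pm$ be the laws of one coordinate, and put
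$$L_\zeta(z)=\frac{(z+\zeta)^2}{2}-\frac{(z-\zeta)^2}{2K^2}-\log K.$$
The Bayes classifier is the sign of $\sum_iL_\eta(x_i)$.

**Theorem 4.** *Consider (2) with $\eta\ge0$ and an $\ell_\infty$ attack of any radius $\epsilon>0$. There is a unique triple $(c,z_-,z_+)$ with $z_+-z_-\ge2\epsilon$ such that $z_-$ is the smaller root of $L_{\eta+\epsilon}=c$, $z_+$ is the larger root of $L_{\eta-\epsilon}=c$, and*
$$P_+^1[z_--\epsilon,\ z_++\epsilon]=e^c\,P_-^1[z_-+\epsilon,\ z_+-\epsilon].\tag{5}$$
*It satisfies $c<0$. Define the convex function*
$$\psi(z)=\begin{cases}L_{\eta+\epsilon}(z),&z\le z_-,\\ c,&z_-\le z\le z_+,\\ L_{\eta-\epsilon}(z),&z\ge z_+.\end{cases}$$
*In every dimension, the rule that predicts $-1$ exactly when $\sum_i\psi(x_i)\le0$ minimizes (1). Every other minimizer agrees with it off its decision boundary.*

The substitution $\eta\mapsto\eta-\epsilon$ of the linear theory describes only one of the three pieces of $\psi$. This changes the conclusions.

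**Corollary 1.** *Consider (2) with an $\ell_\infty$ attack and $0<\epsilon<\eta$.*

1. *For fixed $K,\eta,\epsilon$, conclusion (b) holds over all classifiers for all large $d$.*
2. *Fix any $K>1$ and any positive value of $\eta-\epsilon$. For all large $\eta$, and then all large $d$,*
$$\mathcal R_{\rm nat}(f_{\rm rob},-1)>\max\{\alpha_0,\ \mathcal R_{\rm nat}(f_{\rm rob},+1)\}.$$
*For example, this holds for $K=2$, $\eta=5$, $\epsilon=4$ and every $d\ge51$.*

So (c) fails without the linear restriction. The cause is the flat piece of $\psi$. Each coordinate supplies only a small amount of evidence for class $-1$, and one large coordinate can outweigh all the others. By Theorem 1, the standard and robust errors in part 2 rank the classes in opposite orders. The proofs are in Appendix A.4.

## 4 Related Work

**Robust fairness.** Ma et al. (2022) study the dependence on the radius, Tran et al. (2022) the conflict with fairness constraints, and Lee et al. (2024) the distance between classes. These analyses are linear. Hu et al. (2023) allow $\ell_p$ attacks and a general covariance, but the covariance is shared and the disparity comes from class imbalance.

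**Optimal robust classifiers.** Bhagoji et al. (2019) and Pydi and Jog (2020) certify optimality by couplings, as we do. For a shared covariance the optimum is linear (Bhagoji et al., 2019; Dobriban et al., 2020). Pydi and Jog treat univariate Gaussians with unequal variances. Our step from one coordinate to many follows the tensorization of least favorable pairs of Huber and Strassen (1973). García Trillos and Murray (2022) derive first-variation equations for the optimal boundary, and Morris et al. (2026) bound its distance from the Bayes boundary under any norm. Theorem 3 determines the sign of the resulting class-wise changes.

**Gaussian convexity.** Lemmas 1 and 2 below are tools, proved for completeness. Lemma 1 adapts the Prékopa–Hölder argument of Fathi et al. (2020) to a damped scaling iteration of the kind in Chizat et al. (2018). The convex quantile function in Lemma 3 is a known consequence of Ehrhard's inequality; see Paouris and Valettas (2018) and Chen (2023) for related uses. Fogarty (2026) uses Ehrhard's inequality for a different comparison of centered, Loewner-ordered Gaussians.

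## 5 Conclusion

The robust objective itself disadvantages the wider class. That class has the larger robust error under every norm, and its standard error rises once the attack is strong enough. The benefit to the narrower class holds at small radii for proportional covariances, but fails in general.

One case remains open. For proportional covariances, we do not prove (b) at radii between those covered by Theorems 3 and 2. The constants 15 and 17 are not optimized.

## A Appendix

We use three classical results.

- **Prékopa's theorem.** Marginals of log-concave functions are log-concave.
- **Ehrhard (1983).** For a Gaussian measure $P$, convex sets $E,F$ of positive measure, and $0<s<1$,
$$\Phi^{-1}P((1-s)E+sF)\ge(1-s)\Phi^{-1}P(E)+s\,\Phi^{-1}P(F).$$
- **Sampford (1953).** The function $H(x)=\varphi(x)/\Phi(-x)$ satisfies $0<H'<1$ and $H''>0$ on $\mathbb R$.

An invertible affine change of variables only changes the norm. We may therefore take $P_-=\gamma:=\mathcal N(0,I)$ when convenient.

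### A.1 Proof of Theorem 1

A *certificate* consists of a finite convex function $u$ and a random pair $(X,Y)$ such that
$$X\sim e^uP_-,\qquad Y\sim P_+,\qquad Y-X\in2B,\qquad u(X)=\min_{Y-2B}u\quad\text{a.s.}$$
For $\epsilon=0$ we can take $u=L$ and $X=Y$.

**Lemma 1.** *Under (H), a certificate exists for every $\epsilon>0$.*

*Proof.* Let $P_-=\gamma$ and $D=2B$. A convex function $w$ is at least $w(x)$ on some half-space whose boundary contains $x$. Hence
$$\int e^w\,d\gamma\le2\quad\Longrightarrow\quad w(x)\le\log\frac2{\Phi(-|x|)}.\tag{6}$$

Fix $\tau>0$. For finite convex $U$, define
$$Z_U(y)=\int_De^{-U(y-b)}db,\qquad S_U(x)=\int_D\frac{p_+(x+b)}{p_-(x)Z_U(x+b)}\,db,\qquad TU=\max\Big\{-\tau^{-2},\frac{\log S_U}{1+\tau}\Big\}.$$
By Prékopa's theorem, $Z_U$ is log-concave. The ratio $p_+(x+b)/p_-(x)=\exp(L(x+b)-x\cdot b-|b|^2/2)$ is log-convex in $x$. By Hölder's inequality, $TU$ is therefore finite and convex. The map $T$ also preserves order.

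The probability density
$$\pi_U(x,y)=p_+(y)\,e^{-U(x)}\,1_D(y-x)/Z_U(y)$$
has marginals $e^{-U}S_U\,\gamma$ and $P_+$.

Put $U_0=-\tau^{-2}$ and $U_{n+1}=TU_n$. This sequence increases. Wherever $U_{n+1}>-\tau^{-2}$,
$$e^{\tau U_{n+1}}=e^{-U_{n+1}}S_{U_n}\le e^{-U_n}S_{U_n}.$$
Thus $\int e^{\tau U_{n+1}}d\gamma\le1+e^{-1/\tau}\le2$. By (6), $U_n$ increases to a finite convex $U$, and monotone convergence gives $TU=U$.

Let $u_\tau=\tau U$ and $(X_\tau,Y_\tau)\sim\pi_U$. The fixed-point equation shows that the $\gamma$-density of $X_\tau$ lies between $e^{u_\tau}-e^{-1/\tau}$ and $e^{u_\tau}$.

The pairs are tight, because $Y_\tau\sim P_+$ and $Y_\tau-X_\tau\in D$. In particular, some fixed ball contains a point $x_\tau$ with $u_\tau(x_\tau)\ge-\log2$. The inequality $u_\tau(x)\ge2u_\tau(x_\tau)-u_\tau(2x_\tau-x)$ and (6) then bound $u_\tau$ locally uniformly.

Along a sequence $\tau\to0$, the functions $u_\tau$ therefore converge locally uniformly to a convex $u$, and $(X_\tau,Y_\tau)$ converges in law to some $(X,Y)$. This gives the first three properties of a certificate.

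Let $v(y)=\min_{y-D}u$, which is continuous. Given $Y_\tau=y$, the density of $X_\tau$ on $y-D$ is proportional to $e^{-u_\tau/\tau}$. Fix $s>0$. Once $|u_\tau-u|\le s/2$ on $y-D$, the conditional probability of $u(X_\tau)>v(y)+3s$ is at most
$$e^{-s/\tau}\,\frac{\operatorname{vol}D}{\operatorname{vol}\{x\in y-D:\ u(x)<v(y)+s\}},$$
which tends to zero. Hence $u(X_\tau)-v(Y_\tau)\to0$ in probability, and $u(X)=v(Y)$ almost surely. ∎

**Lemma 2.** *Let $\epsilon>0$ and take any certificate. Then $\mathcal R^*<1/2$ if and only if $u\not\equiv0$. In that case put $C=\{u\le0\}$. The classifier with negative region $C+B$ is optimal, and every optimal negative region $A$ satisfies $\operatorname{int}(C+B)\subset A\subset C+B$. Its robust errors on classes $-1$ and $+1$ are, respectively,*
$$P_-(C^c)\qquad\text{and}\qquad P_+(C+2B)=\int_Ce^u\,dP_-.$$

*Proof.* Let $f$ have negative region $A$, and put $C_f=\{x:x+B\subset A\}$. Its robust errors are $P_-(C_f^c)$ and $P_+(A+B)$. If $X\in C_f$, then $(X+Y)/2\in A$, so $Y\in A+B$. Consequently,
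$$\sum_y\mathcal R_{\rm rob}(f,y)\ge P_-(C_f^c)+\int_{C_f}e^udP_-=\int\min(1,e^u)\,dP_-+\int_{C_f\triangle C}|e^u-1|\,dP_-.\tag{7}$$
Almost surely, $Y\in C+2B$ holds exactly when $X\in C$. So $A=C+B$ attains $\int\min(1,e^u)dP_-$. Since $\int e^udP_-=1$, this value is less than one exactly when $u\not\equiv0$.

In that case $u$ takes both signs, so $C$ has nonempty interior and $\{u=0\}$ is null. For an optimal $f$, (7) gives $C_f=C$ almost everywhere, which determines both robust errors. It also gives
$$A\supset(C\cap C_f)+\operatorname{int}B=\operatorname{int}(C+B).$$
If $z\in A\setminus(C+B)$, a separating hyperplane shows that $z+B$ has a part of positive volume outside $C+2B$. Then $P_+(A+B)>P_+(C+2B)$, a contradiction. ∎

**Lemma 3.** *Let $w$ be nonconstant and convex, with $\int e^wd\gamma=1$. Define $q$, $b$ and $\Delta$ by*
$$q(a)=\inf\{t:\gamma(w\le t)\ge\Phi(a)\},\qquad \Phi(-b(a))=\int_{-\infty}^ae^q\varphi,\qquad \Delta(a)=a+b(a).$$
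*Then $q$ is convex, $\Delta$ is positive and nondecreasing, and*
$$e^{q(a)}\varphi(a)\le\varphi(b(a)).\tag{8}$$
*The inequality is strict unless $q$ is affine.*

*Proof.* Ehrhard's inequality, applied to sublevel sets of $w$, shows that $q$ is convex. For standard normal $G$, the variable $q(G)$ has the law of $w$ under $\gamma$. Since $q$ is nondecreasing and nonconstant, $\int_{-\infty}^ae^q\varphi<\Phi(a)$. Thus $\Delta(a)>0$.

Fix $a$ and put $\ell(g)=\Delta(a)g-\Delta(a)^2/2$. The probability densities $e^q\varphi$ and $e^\ell\varphi=\varphi(\cdot-\Delta(a))$ have equal mass on each side of $a$. So the convex function $q-\ell$ has a zero strictly on each side of $a$. Hence $q(a)\le\ell(a)$, which is (8).

If equality holds, $q-\ell$ vanishes on an interval and is therefore nonnegative everywhere. Equality of total masses then forces $q=\ell$. Finally, $\Delta'(a)=1-e^{q(a)}\varphi(a)/\varphi(b(a))\ge0$. ∎

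*Proof of Theorem 1.* Apply Lemma 3 to $w=u$, at the point $a$ where $q(a)=0$. By Lemma 2, or directly when $\epsilon=0$, the robust errors on classes $-1$ and $+1$ are $\Phi(-a)$ and $\Phi(-b(a))$. Inequality (8) gives $|a|\ge|b(a)|$. Since $a+b(a)>0$, we get $a\ge b(a)$, strictly unless $q$ is affine.

Suppose that $q$ is affine or that $u\equiv0$. Then $e^u\in L^p(\gamma)$ for all finite $p$. Hölder's inequality gives $\mathbb Ee^{s|X|^2}<\infty$ for all $s<1/2$. The same holds for $Y$, since $Y-X$ is bounded. This is impossible if $Y$ is Gaussian with a covariance eigenvalue above one, which proves the assertions for $\Sigma_+\ne\Sigma_-$.

For the converse, choose coordinates in which both covariances are diagonal and class $+1$ has the smaller variance in the first coordinate. Take $B_n=[-1,1]\times[-n,n]^{d-1}$, and let $f_n$ be any classifier within $1/n$ of optimal for $B_n$.

Draw the last $d-1$ coordinates $X',Y'$ independently from the two classes, and put $g_n=f_n(\cdot,(X'+Y')/2)$. With probability tending to one, the midpoint is within $\ell_\infty$-distance $n$ of both $X'$ and $Y'$. So each expected class-wise robust error of $g_n$, at radius one, is at most that of $f_n$ plus $o(1)$.

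The $d$-dimensional optimum is at most the one-dimensional optimum. Hence both inequalities are asymptotic equalities, and the expected excess error of $g_n$ tends to zero. By (7) with the classes exchanged, the class-wise errors converge to those of the one-dimensional optimum. By the first part of the theorem, that optimum has strictly larger error on class $-1$. ∎

### A.2 Proof of Theorem 2

The case $\epsilon=0$ is immediate, so let $\epsilon>0$. Take $q,b,\Delta$ from Lemma 3 for $w=L$, and write
$$\alpha_0=\Phi(-a_0),\qquad\beta_0=\Phi(-b_0),\qquad\mathcal R^*=\Phi(-r).$$
Then $q(a_0)=0$, $b(a_0)=b_0<a_0$, and $0<r\le a_0$.

Theorem 1 and Lemma 2 give $P_-(C)\ge\Phi(r)$ and $P_+(C+2B)\ge\Phi(-r)$. The first bound and the Neyman–Pearson lemma give $P_+(C)\ge\Phi(-b(r))$. Since $C+B=\frac12C+\frac12(C+2B)$, Ehrhard's inequality yields
$$\mathcal R_{\rm nat}(f_{\rm rob},+1)\ge\Phi(-\Delta(r)/2).\tag{9}$$
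As $\Delta(r)\le\Delta(a_0)=a_0+b_0$, this proves (3).

Now assume $\mathcal R^*\ge15\beta_0$. Put $\Lambda(x)=-\log\Phi(-x)$ and $k(x)=H(x)-x>0$. Then $\Lambda'=H$, $H'=Hk$ and $H''=H(k^2+k')$. Sampford's inequalities give
$$-1<k'<0,\qquad(1/k)'<1,\qquad Hk\text{ is increasing and less than }1.\tag{10}$$
Write $H_0=H(b_0)$ and $k_0=k(b_0)$. Since $\beta_0<1/30$, we have $b_0>1.8$. Then $k_0(b_0+k_0)<1$ gives $k_0<0.45<b_0/4$, and so $b_0^2-k_0^2>2$.

For $t\ge0$, define $\omega(t)$, $c(t)$ and $I(t,v)$ by
$$\omega(t)=t(b_0+t/2),\qquad H(c(t))=H_0e^{-\omega(t)},\qquad I(t,v)=\Lambda(c(t)+t+v)-\Lambda(c(t)).$$
Note that $c(0)=b_0$. Let $t_0=a_0-b_0$, $v=b_0-r\in(0,b_0)$ and $y=b(r)-b_0$.

**Step 1: $\Lambda(b_0+y)-\Lambda(b_0)\le I(t_0,v)$.** Let $c=c(t_0)$ and $j(g)=\beta_0\varphi(g-a_0-c)/\Phi(-c)$. Both $j$ and $e^q\varphi$ have mass $\beta_0$ on $(-\infty,a_0]$, and both equal $\varphi(a_0)$ at $a_0$.

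The function $\log(e^q\varphi/j)$ is convex. So on $(-\infty,a_0]$, the difference $e^q\varphi-j$ is first nonnegative and then nonpositive. Integrating up to $r$ gives
$$\Phi(-b(r))\ge\beta_0\,\Phi(r-a_0-c)/\Phi(-c),$$
which is the claim.

**Step 2: for $v_0=2b_0/(b_0^2-k_0^2)$, both $c(t)+t$ and $I(t,v_0)$ are nonincreasing in $t$.** Write $a=b_0+t$, $c=c(t)$ and $\kappa=k(c)$. Then $c'=-a/\kappa$ and $\int_c^{b_0}k=\omega$. By (10),
$$\kappa^2\le k_0^2+2\omega=a^2-(b_0^2-k_0^2).$$
Thus $a-\kappa\ge(b_0^2-k_0^2)/(2a)>0$. This proves the first assertion, and also gives $(t+v_0)(a-\kappa)\ge1$.

Again by (10), $k(c+x)\ge\kappa/(1+\kappa x)$ for $x\ge0$. Integrating $(\log H)'=k$ gives
$$\frac{H(c+t+v_0)}{H(c)}\ge1+\kappa(t+v_0)\ge\frac a{a-\kappa}.$$
Therefore $\kappa\,\partial_tI(t,v_0)=aH(c)-(a-\kappa)H(c+t+v_0)\le0$.

**Step 3: with $\theta=(1-1/\rho)/17$, we have $H(c(t_0)+t_0)\le(1-4\theta)H_0$.** Choose $t\in(0,t_0]$ such that
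$$\Lambda(b_0+t)-\Lambda(b_0)=\lambda:=\log\min(\rho,2).$$
Since $tk_0\le\omega/4$, we have $\omega\le\lambda\le\omega+tk_0\le5\omega/4$. Since $Hk$ increases, $k(c(t))\le k_0e^\omega\le2k_0$. Hence
$$\log\frac{H_0}{H(c(t)+t)}\ge\omega-2tk_0\ge\frac\omega2\ge\frac{2\lambda}5.$$
By Step 2, $H(c(t_0)+t_0)/H_0\le\min(\rho,2)^{-2/5}$. The claim follows from $1-\rho^{-2/5}\ge\frac25(1-1/\rho)$ and $1-2^{-2/5}>4/17$.

**Step 4: conclusion.** We have $v_0H_0=2b_0/(b_0-k_0)<8/3<\log15$. Thus
$$\Phi(-b_0+v_0)\le\beta_0e^{v_0H_0}<15\beta_0\le\mathcal R^*,\tag{11}$$
and so $v>v_0$. Steps 1–3 and the convexity of $H$ give
$$\begin{aligned}\Lambda(b_0+v)-\Lambda(b_0+y)&\ge I(0,v)-I(t_0,v)\\&\ge\int_{v_0}^v\big[H(b_0+x)-H(c(t_0)+t_0+x)\big]dx\ \ge\ 4\theta H_0(v-v_0).\end{aligned}$$
Since $H(b_0+v)\le H_0+v\le2H_0$, it follows that $v-y\ge2\theta(v-v_0)$. Equivalently, $\Delta(r)/2\le b_0-\theta(v-v_0)$. By (9), the convexity of $\Lambda$, and (11),
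$$\begin{aligned}\log\frac{\mathcal R_{\rm nat}(f_{\rm rob},+1)}{\beta_0}&\ge\Lambda(b_0)-\Lambda(b_0-\theta(v-v_0))\\&\ge\theta\big[\Lambda(b_0-v_0)-\Lambda(b_0-v)\big]>\theta\log\frac{\mathcal R^*}{15\beta_0}.\qquad∎\end{aligned}$$

### A.3 Proof of Theorem 3

After an affine change of variables, $P_-=\mathcal N(\mu,I)$ and $P_+=\mathcal N(K^2\mu,K^2I)$. Then
$$L(x)=\frac\kappa2(|x|^2-R^2),\qquad\kappa=1-K^{-2},\qquad R^2=K^2|\mu|^2+\frac{2d\log K}\kappa.$$
The Bayes region $A_0$ is the centered ball of radius $R$. On its boundary $S$, the two densities have a common value $p(x)\propto e^{x\cdot\mu}$.

Write $B=\epsilon B_1$, and let $h$ be the support function of $B_1$. Define a measure on $S$ by $dm=h(x/R)\,p(x)\,dS$, and let $J=m(S)>0$.

**Step 1: localization.** The set $C$ of Lemma 2 minimizes $F(E)=P_+(E+2B)-P_-(E)$ over closed convex sets. Put $M=C+2B$. The inequality $F(C)\le F(A_0)$ reads
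$$P_+(M\setminus C)+\int_{C\triangle A_0}|p_+-p_-|\le P_+\big((A_0+2B)\setminus A_0\big).\tag{12}$$
As $\epsilon\to0$, this shows that $C\to A_0$ locally in measure. By convexity, $C\to A_0$ in Hausdorff distance.

Let $r_E$ be the radial function of a convex body $E$ near $A_0$. For a unit vector $e$, let $\nu$ and $\nu'$ be outer unit normals of $E$ and $E+sB_1$ at their boundary points in direction $e$. Additivity of support functions gives
$$\frac{s\,h(\nu')}{e\cdot\nu'}\le r_{E+sB_1}(e)-r_E(e)\le\frac{s\,h(\nu)}{e\cdot\nu}.$$
Both normals tend to $e$ uniformly as $E\to A_0$ and $s\to0$. Therefore, uniformly in $e$,
$$r_{E+sB_1}(e)-r_E(e)=s\,h(e)(1+o(1)).\tag{13}$$
Both $P_+$ terms in (12) thus equal $2\epsilon J+o(\epsilon)$. Since $|p_+-p_-|$ is comparable to $\big||x|-R\big|$ near $S$,
$$\int_{C\triangle A_0}\big||x|-R\big|\,dx=o(\epsilon).\tag{14}$$

**Step 2: dilation.** Define $g_\pm$ by $\operatorname{div}(xp_\pm)=g_\pm p_\pm$. Explicitly,
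$$g_-=d-|x|^2+x\cdot\mu,\qquad g_+=d-|x|^2/K^2+x\cdot\mu.$$
For $\lambda>1$, put $E_\lambda=C+2B/\lambda$. Then $\lambda C+2B=\lambda E_\lambda$ and $M=E_\lambda+2(1-1/\lambda)B$. By (13),
$$P_+(\lambda M)-P_+(\lambda E_\lambda)=2\epsilon(1-1/\lambda)(J+o(1))\qquad\text{as }\epsilon\to0,\ \lambda\downarrow1.$$
Divide $F(\lambda C)-F(C)\ge0$ by $\lambda-1$ and let $\lambda\downarrow1$. This gives
$$\int_Mg_+p_+-\int_Cg_-p_-\ge2\epsilon J-o(\epsilon).$$

The function $g_+p_+-g_-p_-$ integrates to zero on $A_0$, by the divergence theorem. Near $S$ it equals $\kappa R^2p_-+O\big(\big||x|-R\big|\big)$. By (13) and (14), the left side above is therefore
$$2\epsilon\int_Sg_+\,dm+\kappa R^2\big(P_-(C)-P_-(A_0)\big)+o(\epsilon).$$
Also $P_-(C+B)=P_-(C)+\epsilon J+o(\epsilon)$. With $T=R^2(1+K^{-2})/2$, we obtain
$$\kappa R^2\big(P_-(C+B)-P_-(A_0)\big)\ge2\epsilon\int_S(T-d+1-x\cdot\mu)\,dm-o(\epsilon).\tag{15}$$

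**Step 3: the integral in (15) is positive.** Put $\xi_0=R|\mu|$ and $y_0=T-d+1$. Since $\log K\cdot\coth(\log K)>1$, we have $T-d>(K^2+1)|\mu|^2/2$. Thus $y_0>1$ and
$$(y_0-1)(y_0+d-1)=(T-d)T>\xi_0^2.\tag{16}$$

If $\mu=0$, positivity is immediate. Otherwise let $e_0=\mu/|\mu|$ and
$$Z(\xi)=\int_{S^{d-1}}h(e)\exp(\xi\, e\cdot e_0)\,de,\qquad y(\xi)=\xi Z'(\xi)/Z(\xi).$$
The integral in (15) equals $J(y_0-y(\xi_0))$.

Convexity of $h$ implies $\Delta_{S^{d-1}}h+(d-1)h\ge0$ as a distribution. Testing this against $\exp(\xi\, e\cdot e_0)$ gives
$$\xi^2Z''+(d-1)\xi Z'\le(\xi^2+d-1)Z.$$
For $d=1$ the same inequality holds, because $Z''=Z$. Equivalently,
$$\xi y'\le\xi^2-(y-1)(y+d-1).$$
Now $y(0)=0$. At a first point of $(0,\xi_0]$ where $y=y_0$, (16) would give $y'<0$, which is impossible. Hence $y(\xi_0)<y_0$.

It follows that $P_-(C+B)-P_-(A_0)\ge c\epsilon$ for small $\epsilon$. Bayes optimality gives $P_+(C+B)-P_+(A_0)\ge P_-(C+B)-P_-(A_0)$. These are the two assertions. ∎

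### A.4 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Take a certificate $(u,X,Y)$ for one coordinate. If $u$ were monotone, it would be bounded above on a half-line. One tail of $X$ would then be bounded by a multiple of a unit-variance Gaussian tail. This is impossible, because $|Y-X|\le2\epsilon$ and $K>1$.

So $u$ attains its minimum $c$ on a compact interval $[x_-,x_+]$ and is strictly monotone on either side. We have $c<0$, since $\int e^udP_-^1=1$.

Because $X$ minimizes $u$ on $[Y-2\epsilon,Y+2\epsilon]$, there are three cases:

- if $Y>x_++2\epsilon$, then $X=Y-2\epsilon$;
- if $Y<x_--2\epsilon$, then $X=Y+2\epsilon$;
- otherwise $X\in[x_-,x_+]$.

Comparing densities in the first two cases gives
$$u(x)=L_{\eta-\epsilon}(x+\epsilon)\quad(x\ge x_+),\qquad u(x)=L_{\eta+\epsilon}(x-\epsilon)\quad(x\le x_-).$$
Set $z_\pm=x_\pm\pm\epsilon$. These are the stated roots, and the third case gives (5).

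Any admissible triple defines, by the same formulas, a function $u_c$ with $\int e^{u_c}dP^1_-=1$. Two triples with $c<c'$ would give $u_{c'}=\max(u_c,c')$, whose exponential has a strictly larger integral. Hence the triple is unique.

In dimension $d$, take $U(x)=\sum_iu(x_i)$ and independent copies of $(X,Y)$. This is a certificate, because minimization over a cube separates into coordinates. Since $\psi(z)=\min_{|t|\le\epsilon}u(z+t)$,
$$\{U\le0\}+B=\Big\{z:\sum_i\psi(z_i)\le0\Big\}.$$
Lemma 2 completes the proof. ∎

*Proof of Corollary 1.* (1) The attack $\delta=-y\epsilon\mathbf 1$ shows that $\mathcal R^*$ is at least the Bayes error of (2) with $\eta$ replaced by $\eta-\epsilon$. By Chernoff's theorem, the Bayes error of (2) is $e^{-d(E(\eta)+o(1))}$, where
$$E(\eta)=\max_{0\le s\le1}\left[\frac{2s(1-s)\eta^2}{s+(1-s)K^2}+\frac12\log\frac{s+(1-s)K^2}{K^{2(1-s)}}\right].$$
The maximum is attained in $(0,1)$, so $E$ is strictly increasing. Since $\beta_0$ is at most twice the Bayes error, $\mathcal R^*/\beta_0\to\infty$. Theorem 2 now applies.

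(2) Put $\zeta=\eta-\epsilon$ and $\kappa=1-K^{-2}$, and write $L_\zeta(z)=\frac\kappa2(z-z_*)^2-m$. Let $s=\sqrt{2m/\kappa}$. The numbers $z_*$, $m$ and $s$ depend only on $K$ and $\zeta$. By Theorem 4, $\psi\ge c\ge-m$ everywhere, and $\psi=L_\zeta>0$ on $(z_*+s,\infty)$.

If $\sum_i\psi(x_i)\le0$, Jensen's inequality gives $d^{-1}\sum_ix_i\le z_*+s$. If $x_1>z_*+s\sqrt d$, then $\psi(x_1)>(d-1)m$, so $\sum_i\psi(x_i)>0$. Therefore
$$\mathcal R_{\rm nat}(f_{\rm rob},+1)\le\Phi\Big(-\frac{\eta-z_*-s}K\sqrt d\Big),\qquad\mathcal R_{\rm nat}(f_{\rm rob},-1)\ge\Phi\big(-s\sqrt d-z_*-\eta\big).$$
When $\eta>z_*+(K+1)s$, the second bound exceeds the first for large $d$. The two errors sum to at least $\alpha_0+\beta_0>2\alpha_0$, so the larger one also exceeds $\alpha_0$.

For $K=2$, $\eta=5$ and $\epsilon=4$, we have $z_*=-5/3$, $m=2/3+\log2$ and $s<1.905$. The error on class $+1$ is at most $\Phi(-2.38\sqrt d)$, and the error on class $-1$ is at least $\Phi(-1.91\sqrt d-10/3)$. The latter is larger for $d\ge51$. ∎

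### A.5 A Threshold Is Necessary in Theorem 2

Take $K=3/2$ and
$$P_-=\mathcal N(0,\tau^2)\otimes\mathcal N(-\eta,1),\qquad P_+=\mathcal N(0,K^2\tau^2)\otimes\mathcal N(\eta,1).$$
The Bayes error $\beta_0$ does not depend on $\tau$. As $\eta\to0$, it tends to
$$\Pr\Big(|G|\le\sqrt{2\log K/(K^2-1)}\Big)>\tfrac12,$$
where $G$ is standard normal. Fix $\eta>0$ with $\beta_0>1/2$, and take an $\ell_\infty$ attack with $0<\epsilon<\eta$.

For the second coordinate, $X=Y-2\epsilon$ and the resulting increasing affine log-likelihood ratio form a certificate. For the first coordinate, use the certificate of Theorem 4 with zero mean, rescaled by $\tau$. As in A.4, the optimal negative region is
$$\{\psi_\tau(x_1)+2(\eta-\epsilon)x_2\le0\},\qquad c_\tau:=\min\psi_\tau<0.$$
By symmetry, $z_-=-z_+\le-\epsilon$. So (5) gives $e^{c_\tau}\ge\Pr(K\tau|G|\le2\epsilon)$, and $c_\tau\to0$ as $\tau\to0$. Consequently,
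$$\limsup_{\tau\to0}\mathcal R_{\rm nat}(f_{\rm rob},+1)\le\Phi(-\eta)<\tfrac12<\beta_0.$$
For general ordered covariances, conclusion (b) therefore cannot hold at every radius.
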